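# Alternating Proximal Splitting Beyond the Kurdyka-Łojasiewicz Rate for Nonconvex Structured Sparsity Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex structured regularizers can be handled by the alternating Forward-Backward splitting (AFBS) method of Zhang, Qian, and Gong. Its iterates converge at the rate $k^{-(1-\theta)/(2\theta-1)}$, where $\theta$ is the Łojasiewicz exponent. We add a line search and a restart rule to the AFBS step. With one extra vector of memory the exponent of the rate is doubled, and with one extra matrix it is tripled, up to logarithmic factors. The whole sequence still converges to a critical point, and $\theta$ need not be known. These results hold for subanalytic data, including the $\ell_0$ norm, without convexity, second derivatives or a rank condition. They follow from a nonasymptotic bound that replaces the classical complexity by its square or cube root, uniformly over semialgebraic problems of bounded format. The square root is optimal among deterministic methods that must remain in the basin of the initial point.

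## Introduction

Variables in high dimensional models often come in overlapping groups or lie on a graph. Selecting them according to this structure leads to
$$\min_{x\in\mathbb R^d} f(x)+g(Dx),\tag{1}$$
where $f$ is a smooth loss, $g$ is a simple and possibly nonconvex penalty, and $D\in\mathbb R^{p\times d}$. To avoid the proximal map of $g\circ D$, Zhang, Qian, and Gong (2016) minimize
$$F(x,z)=f(x)+g(z)+\tfrac\rho2\|z-Dx\|^2,\qquad\rho>0,\tag{2}$$
by a gradient step in $x$ and a proximal step in $z$. Their main theorem states that, for surjective $D$ and under the Kurdyka-Łojasiewicz (KL) inequality, this AFBS method converges to a critical point of $F$ with
$$\|(x_k,z_k)-(x_*,z_*)\|\le Ck^{-\frac{1-\theta}{2\theta-1}},\qquad\theta\in(\tfrac12,1).\tag{3}$$

The exponent in (3) goes back to Attouch and Bolte (2009), and it recurs for alternating and inertial methods (Bolte, Sabach, and Teboulle 2014; László 2021). Whole-sequence convergence for (1) is also known for ADMM (Li and Pong 2015) and for variable smoothing (Tao 2026). The faster rates that we know of require further structure. For convex functions, restarted acceleration doubles the exponent (Roulet and d'Aspremont 2020). Nonconvex speedups use a Lipschitz Hessian (Carmon et al. 2017), quasar-convexity (Hinder, Sidford, and Sohoni 2020), or smoothness with fourth-order growth (Davis, Drusvyatskiy, and Jiang 2024). In general (2) has none of these properties.

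There are also obstructions. In unrestricted dimension, the KL inequality with $\theta=1/2$ permits no acceleration (Yue, Fang, and Lin 2023); see Masiha, Kiyavash, and Thiran (2026) for other exponents. Even in the plane, an $\varepsilon$-stationary point of a general smooth function costs $\Omega(1/\varepsilon)$ queries (Hollender and Zampetakis 2023). Sparse models are special, however, because they are definable in an o-minimal structure. For smooth definable functions, bounded gradient descent with small steps reduces the least gradient norm as $o(1/k)$ (Josz 2023).

In this paper, we use definability to multiply the exponent in (3) by two or by three, **with the same $\theta$**. In particular, the least gradient norm after $N$ oracle calls is $o(N^{-2})$ or $o(N^{-3})$. A change of algorithm is necessary, since (3) is sharp for AFBS.

Several ingredients are borrowed. Our geometric tool is the Lipschitz stratification (Mostowski 1985; Parusiński 1988; Nguyen and Valette 2016; Halupczok and Yin 2018), which Lai and Song (2025) and Chzhen and Schechtman (2026) applied to the subgradient method. Searching along aggregated gradients goes back to Wolfe (1975), and Davis et al. (2022) find descent directions by cutting planes. Testing momentum against a vector field is classical in mechanics (Palamodov 1995). Slowly increasing slope thresholds appear in Bubeck and Mikulincer (2020). The new elements are the restart rule and the bound on its number of failures.

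## Problem Formulation

Fix a polynomially bounded o-minimal structure on the real field, such as the semialgebraic or the globally subanalytic sets (van den Dries and Miller 1996). "Definable" refers to this structure. Put $H(x)=\min_zF(x,z)$. We use the following assumptions.

**(B1)** $\nabla f$ is $L_f$-Lipschitz, $g$ is proper and lower semicontinuous, and $f,g$ are bounded below.

**(B2)** The epigraphs of $f$ and $g$ meet every closed ball in a definable set.

**(B3)** The sublevel sets of $H$ are bounded.

An *oracle call* at $x$ returns an arbitrary minimizer $z(x)$ of $F(x,\cdot)$, the value $H(x)$, and
$$G(x)=\nabla f(x)+\rho D^T(Dx-z(x)).$$
It costs one AFBS iteration and one evaluation of $F$. Fix $\eta>0$ with $\eta\ge L_f+\rho\|D\|^2$. Since $H(y)\le F(y,z(x))$,
$$H(y)\le H(x)+\langle G(x),y-x\rangle+\tfrac\eta2\|y-x\|^2.\tag{4}$$
The AFBS step is $x\mapsto x-G(x)/\eta$, and it lowers $H$ by at least $\|G(x)\|^2/(2\eta)$. Fermat's rule in $z$ gives $(G(x),0)\in\partial F(x,z(x))$.

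The function $H$ may be nonsmooth. It is continuous, because $H-\frac\eta2\|\cdot\|^2$ is finite and concave. For bounded $x$, both $z(x)$ and $g(z(x))$ are bounded, so $H$ is definable on every ball.

**Example 1 (Overlapping groups and graphs)** Assumptions (B1) and (B2) hold for the least squares and logistic losses with the $\ell_0$, $\ell_1$, capped-$\ell_1$, SCAD, MCP or log-sum penalty, applied to entries or to group norms. The matrix $D$ may duplicate overlapping variables or be the incidence matrix of a graph with cycles. Neither kind is surjective. These penalties are bounded or Lipschitz, so $H-(f+g\circ D)$ is bounded and (B3) is equivalent to coercivity of (1).

**Example 2 (Surjective operators)** Zhang, Qian, and Gong assume that (1) is coercive and $DD^T\succ0$. Under (B1) this implies (B3). Indeed, on a sublevel set of $H$, the quantities $f(x)$, $g(z)$ and $\|z-Dx\|$ are bounded for $z=z(x)$. So is $\|\nabla f(x)\|^2\le2L_f(f(x)-\inf f)$. Hence the objective (1) is bounded at $x'=x+D^T(DD^T)^{-1}(z-Dx)$, which bounds $x'$ and then $x$.

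## Proposed Method

The method works in *stages*, each seeking a point with $\|G(x)\|\le\varepsilon$. A stage consists of *rounds* $n=0,1,\dots$, and round $n$ lowers $H$ through an interval of length
$$\sigma_n=2^n\varepsilon^2/(2\eta).$$
The method first tries to cross this interval in a single *run* of limited length. If the run fails, the two halves are treated recursively with a slightly stricter line search. At depth $i$ of this recursion we use
$$\lambda_i=\frac12-\frac1{i+4},\qquad\gamma_i=\frac1{4(i+5)^2},\qquad w=2^{n-i}.$$
Note that $\frac14\le\lambda_i$ and $\lambda_i+4\gamma_i\le\lambda_{i+1}<\frac12$.

Each run starts with $v=0$ and updates this direction by one of two rules.

**Momentum rule.** On receiving $G$, set $v\leftarrow v+G$. A run has at most $K_i=\lceil\sqrt w/\gamma_i\rceil$ iterations.

**Ellipsoid rule.** Keep an ellipsoid $E$ with center $v$, initially the ball of radius 2 about $0$. On receiving $G$, put $c=G-(\lambda_i+\gamma_i)\varepsilon v/\|v\|$, or $c=G$ if $v=0$. Replace $E$ by the smallest ellipsoid containing $\{Y\in E:\langle c,Y-v\rangle\ge0\}$. This is an explicit rank-one update. Reset $E$ after each *sweep* of
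$$T_i=\lceil2d(d+1)\ln(9w^{1/3}/\gamma_i)\rceil$$
iterations. A run has at most $K_i=\lceil w^{1/3}\rceil T_i$ iterations.

The line search has a maximal step $\ell_n$. We consider three variants, whose costs will be expressed through the pair $(\alpha,\beta)$.

| Variant | Rule | $\ell_n$ | Cost of a direction update | $(\alpha,\beta)$ |
|---|---|---|---|---|
| I | momentum | $2^{n/2}\varepsilon/\eta$ | $O(d)$ | $(2,1)$ |
| II | ellipsoid | $2^{n/2}\varepsilon/\eta$ | $O(d^2)$ | $(2,0)$ |
| III | ellipsoid | $2^{n+1}\varepsilon/\eta$ | $O(d^2)$ | $(3,2)$ |

Given a unit vector $u$, a step $h$ *passes* if $H(x+hu)\le H(x)-\lambda_i\varepsilon h$.

**Algorithm 1** One iteration in an interval $I$ of depth $i$

1. Update $v$ with $G(x)$.
2. Take the AFBS step $x\leftarrow x-G(x)/\eta$. Stop if $v=0$; otherwise put $u=-v/\|v\|$.
3. Stop if $H(x)\le\inf I$ or $\langle G(x),u\rangle\ge0$.
4. If $\ell_n$ passes, set $x\leftarrow x+\ell_nu$ and go to step 3.
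5. Put $h=\ell_n$. While $h>2\gamma_i\varepsilon/\eta$: halve $h$, and set $x\leftarrow x+hu$ if $h$ passes.

**Algorithm 2** Visit$(I,i)$, for an interval $I$ open below and closed above

1. Return if $H(x)\notin I$.
2. Reset the direction rule and perform up to $K_i$ iterations. After each one, end the entire stage if $\|G(x)\|\le\varepsilon$, and otherwise return if $H(x)\notin I$.
3. If this line is reached, $I$ has *failed*. Visit its upper half and then its lower half, at depth $i+1$.

**Algorithm 3** Restarted AFBS

1. Start at $x_0$. For $m=1,2,\dots$, perform a stage with $\varepsilon=\varepsilon_m=2^{-m}\|G(x_0)\|$. Terminate if $G(x)=0$ at the start of a stage.
2. A stage is empty if $\|G(x)\|\le\varepsilon$. Otherwise it calls Visit$((H(x)-\sigma_n,H(x)],0)$ for $n=0,1,\dots$ until it ends.

**Remark** Progress made by a failed run is kept. The method uses neither $\theta$ nor any description of the definable structure.

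## Convergence Analysis

We begin with a single stage, started at any point $x^\circ$ with any $\varepsilon>0$. All proofs are in the supplemental material below.

**Theorem 1** *Suppose that (B1)–(B3) hold. Then the stage ends at a point with $\|G(x)\|\le\varepsilon$. Let $\Delta$ be the decrease of $H$ during the stage, and put $S=\eta\Delta/\varepsilon^2$.*

*(i) Every move lowers $H$, and the polygonal path of the moves has length at most $4\Delta/\varepsilon$.*

*(ii) Apart from the call at $x^\circ$, the number of oracle calls is at most*
$$C\,S^{1/\alpha}\log^\beta(2+S).$$
*Variant I performs at most $C\sqrt S$ iterations. The constant $C$ is independent of $\varepsilon$, of $\eta$, and of $x^\circ$ in a fixed sublevel set.*

*(iii) For Variants I and II, the entire path lies in $\{H\le H(x^\circ)\}$.*

*(iv) If $(f,g,D,\rho)$ ranges over a definable family satisfying (B1), then (B3) is unnecessary, and one $C$ serves all members and all starting points. For semialgebraic $f$ and $g$, it depends only on the format, that is, on $d$, $p$ and the number and degrees of the describing polynomials.*

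The corresponding bound for AFBS is $2S$ iterations.

Next, let $x_k$ be the point after $k$ iterations of Algorithm 3, let $z_k=z(x_k)$, and let $N_k$ count all oracle calls made so far, including those of the line searches. Termination gives an exact critical point, so we assume that the sequence is infinite.

**Theorem 2** *Suppose that (B1)–(B3) hold.*

*(i) The sequence $(x_k)$ has finite length and converges to some $x_*$. Every cluster point of $(x_k,z_k)$ is a critical point of $F$.*

*(ii) If $DD^T\succ0$, then $(x_k,z_k)$ has finite length and converges.*

We call $\theta$ a *Łojasiewicz exponent* of $F$ at a point $\bar y$ if, for some $c>0$,
$$\operatorname{dist}(0,\partial F(y))\ge c\,(F(y)-F(\bar y))^\theta$$
whenever $y$ is near $\bar y$ and $F(y)-F(\bar y)$ is positive and small. Under (B1) and (B2), every point of $\operatorname{dom}F$ has an exponent $\theta<1$. This follows from the definable KL inequality (Bolte et al. 2007) and polynomial boundedness.

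**Theorem 3** *Suppose that (B1)–(B3) hold, and let $\theta\in(\frac12,1)$ be a Łojasiewicz exponent of $F$ at the cluster points of $(x_k,z_k)$. Put $\tau_k=(\log N_k)^\beta/N_k$. Then there is $C$ such that, for all large $k$,*
$$\|x_k-x_*\|\le C\,\tau_k^{\ \alpha\frac{1-\theta}{2\theta-1}},$$
$$H(x_k)-H(x_*)\le C\,\tau_k^{\frac{\alpha}{2\theta-1}},\qquad\min_{l\le k}\|G(x_l)\|\le C\,\tau_k^{\frac{\alpha\theta}{2\theta-1}}.$$
*For Variant I these bounds also hold with $\tau_k=1/k$. If $DD^T\succ0$, the first bound holds for $(x_k,z_k)$. If $\theta=\frac12$ is an exponent, the convergence is linear in $N_k$.*

Property (iii) of Theorem 1, which the AFBS step shares, keeps a warm start in its basin. With this requirement the complexity of Variant II is optimal up to a constant.

**Theorem 4** *Let $\eta,\Delta,\varepsilon>0$ with $S=\eta\Delta/\varepsilon^2\ge8$. Take $d=p=1$, $D=1$, $g=0$ and $\rho=L_f=\eta/2$. Consider the coercive piecewise quadratic $f$ with at most six pieces that satisfy (B1) and $f(0)-\inf f\le\Delta$. Suppose that a deterministic method always returns a point with $|G(x)|\le\varepsilon$ in the connected component of $\{H\le H(0)\}$ containing $0$. Then it needs at least $\sqrt S/23-1$ oracle calls on some instance.*

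**Remark (Sharpness of (3))** Take $D=1$, $g=0$ and $f(x)=|x|^r/r$ near $0$, with rational $r>2$. Then $\theta=1-1/r$. From small $x_0=z_0>0$, AFBS gives $x_{k+1}=x_k-x_k^{r-1}/\eta$, so $x_{k+1}^{2-r}-x_k^{2-r}\to(r-2)/\eta$. Thus $x_k$ has exact order $k^{-1/(r-2)}=k^{-(1-\theta)/(2\theta-1)}$.

**Remark (The unpenalized problem)** Let $f,g$ be definable and satisfy (B1), with $g$ $M$-Lipschitz. The vector $y=\rho(Dx-z(x))$ lies in $\partial g(z(x))$, so $\|y\|\le M$. One stage with $\rho=M/\varepsilon$ therefore gives $\|\nabla f(x)+D^Ty\|\le\varepsilon$ and $\|Dx-z(x)\|\le\varepsilon$. Here $S=O(\varepsilon^{-3})$, and $C$ is uniform in $\rho$ by Theorem 1(iv). Variant II thus needs $O(\varepsilon^{-3/2})$ calls, and Variant III needs $O(\varepsilon^{-1}\log^2(1/\varepsilon))$. For comparison, Böhm and Wright (2021) obtain $O(\varepsilon^{-3})$ for weakly convex Lipschitz $g$ without definability.

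## Conclusion

A line search with dyadic restarts doubles or triples the exponent in the convergence rate of AFBS and retains convergence of the whole sequence. Definability is a stronger hypothesis than the KL inequality alone, although all the losses and penalties of Zhang, Qian, and Gong satisfy (B2). Our constants are not explicit and may grow rapidly with the dimension, and we make no empirical claims. Theorem 4 establishes optimality of the uniform complexity bound for basin-preserving methods; we do not claim that the asymptotic rates of Theorem 3 are optimal.

## Supplemental Material

### A. The line search

Fix a stage and write $q(x)=(\varepsilon x,H(x))\in\mathbb R^{d+1}$.

**Lemma 1** *Every move $x\to x'$ made at depth $i$ satisfies*
$$H(x)-H(x')\ge\lambda_i\varepsilon\|x-x'\|,\qquad\|q(x)-q(x')\|\le5\,(H(x)-H(x')).\tag{5}$$
*If an iteration ends at $x$ with $H(x)\in I$, then*
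$$\langle G(x),v\rangle\le(\lambda_i+\gamma_i)\varepsilon\|v\|.\tag{6}$$

*Proof.* An iteration starts only where $\|G\|>\varepsilon$, so its AFBS step lowers $H$ by at least $\frac\varepsilon2\|x-x'\|$. All other moves pass the test. This gives the first inequality in (5), and $\lambda_i\ge\frac14$ gives the second.

Inequality (6) is clear if the iteration stops in step 2 or 3. In step 5, the current $h$ does not pass at the current $x$, initially and after each turn of the loop. Indeed, if $2h$ does not pass at $x$ and $h$ does, then $h$ does not pass at $x+hu$. At the end, (4) gives
$$-\lambda_i\varepsilon h<H(x+hu)-H(x)\le h\langle G(x),u\rangle+\eta h^2/2.$$
Since $\eta h/2\le\gamma_i\varepsilon$, (6) follows. ∎

### B. Stratifying the graph

Let $\Omega$ be a closed ball of positive radius containing the sublevel set under consideration. For Theorem 1(iv), take $\Omega=\mathbb R^d$. The sets $X=q(\Omega)$ form a definable family of closed $d$-dimensional sets, parametrized by $\varepsilon$ and, in case (iv), by the data. All constants in Sections B–D depend only on this family.

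We use the following case of Halupczok and Yin (2018, Theorem 1.3.5, with Definitions 1.2.3 and 1.3.3(3) for $c=2$). The distance to the empty set is $\infty$, and $1/\infty=0$.

**Uniform Lipschitz stratification.** *There are a constant $C_0\ge1$ and closed sets $\emptyset=X^{-1}\subseteq X^0\subseteq\dots\subseteq X^d=X$, forming definable families, with the following properties. Each $M^j=X^j\setminus X^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. For $a\in M^j$, let $P_a$ be the orthogonal projection onto its tangent space $T_a$.*

*Starting from $a_0=a\in M^{e_0}$, put $\delta_l=\operatorname{dist}(a,X^{e_l-1})$ and let $a_{l+1}\in M^{e_{l+1}}$ be a point of $X^{e_l-1}$ nearest to $a$. Stop at the index $m$ with $X^{e_m-1}=\emptyset$. Put $Q_l=P_{a_1}\cdots P_{a_l}$, with $Q_0=\mathrm{Id}$. Then*
$$\|(\mathrm{Id}-P_a)Q_l\|\le C_0\,\delta_0/\delta_l\qquad(1\le l\le m),\tag{7}$$
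$$\|(P_a-P_b)Q_l\|\le C_0\|a-b\|/\delta_l\qquad(0\le l\le m)\tag{8}$$
*for all $b\in M^{e_0}$ with $\|a-b\|\le\delta_0$.*

For $a\in M^j$, write $\delta(a)=\operatorname{dist}(a,X^{j-1})$. Applying (4) in both directions along a $C^1$ curve in $M^j$ through $a=q(x)$ gives
$$\langle G(x),Y\rangle=\varepsilon\omega\qquad\text{for all }(Y,\omega)\in T_a.\tag{9}$$
Hence the *slope*
$$s(a)=\max\{\omega:(Y,\omega)\in T_a,\ \|Y\|\le1\}$$
is finite. On $M^d$ it equals $\|G(x)\|/\varepsilon$.

The next lemma is the extension property of Mostowski and Parusiński. We include its proof to exhibit the uniform constant.

**Lemma 2** *There is $C_1\ge C_0$ with the following property. For $\bar a\in X$ and $U\in T_{\bar a}$, there is a field $V:X\to\mathbb R^{d+1}$ with $V(\bar a)=U$, with $V(a)\in T_a$ for all $a$, and with Lipschitz constant at most $C_1\|U\|/\delta(\bar a)$.*

*Proof.* Suppose that $V$ is $L$-Lipschitz on $\mathbb R^{d+1}$ and tangent at all points of $X^{j-1}$. Put $W(a)=(\mathrm{Id}-P_a)V(a)$ on $X^j$, so that $W=0$ on $X^{j-1}$. For $a\in M^j$, tangency at $a_1,\dots,a_m$ gives
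$$V(a)=\sum_{l<m}Q_l\big(V(a_l)-V(a_{l+1})\big)+Q_mV(a_m),\qquad\|V(a_l)-V(a_{l+1})\|\le2L\delta_l.$$
Apply (7) and (8), noting that $\delta_m=\infty$ removes the last term. We obtain $\|W(a)\|\le CL\delta(a)$ when $\delta(a)<\infty$. We also obtain $\|(P_a-P_b)V(a)\|\le CL\|a-b\|$ for $b\in M^j$ with $\|a-b\|\le\delta(a)$.

Let $a\in M^j$ and $b\in X^j$, with $a$ at least as far from $X^{j-1}$ as $b$. If $\|a-b\|<\delta(a)$, then $b\in M^j$, and the second estimate gives $\|W(a)-W(b)\|\le(C+1)L\|a-b\|$. Otherwise the first gives $\|W(a)\|+\|W(b)\|\le2CL\|a-b\|$. Thus $V-W$ is tangent and $C'L$-Lipschitz on $X^j$. Kirszbraun's theorem extends it to $\mathbb R^{d+1}$ with the same constant.

If $\bar a\in M^j$, start with $V(a)=U\max\{0,1-\|a-\bar a\|/\delta(\bar a)\}$, which vanishes on $X^{j-1}$. Apply the construction in dimensions $j,\dots,d$. The value at $\bar a$ never changes. ∎

**Lemma 3** *There is $C_2\ge1$ with the following property. Let $a\in M^j$, $R>0$, $0<\kappa\le\frac12$ and $\delta(a)\ge8C_0R/\kappa$. Then $X^j\cap\bar B(a,R)$ is covered by at most $C_2$ sets, called sheets, on each of which*
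$$\operatorname{dist}(b-b',T_a)\le\kappa\|b-b'\|.$$

*Proof.* Translate $a$ to $0$, and put $M=X^j\cap B(0,4R)\subseteq M^j$. By (8) with $l=0$, the $T_a^\perp$-component of a tangent vector to $M$ is at most $\kappa/2$ times its norm. It is therefore at most $\kappa$ times its $T_a$-component. In particular, $P_a:M\to T_a$ is a local diffeomorphism.

Let $O$ be the open disc of radius $2R$ in $T_a$, and let $b\in M$ with $\|b\|\le R$. Lift the segment from $P_ab$ to any $t\in O$, starting at $b$. The lift is Lipschitz, and its normal component stays below $R+3\kappa R\le5R/2$. It therefore remains in the compact set $X^j\cap\bar B(0,3.5R)$ and exists over the whole segment. Lifts under a local diffeomorphism are unique and depend continuously on the path, so their endpoints form a continuous section $O\to M$ through $b$.

This section is $C^1$, and its normal component is $\kappa$-Lipschitz because $O$ is convex. Its image thus satisfies the required inequality. Two sections that agree at one point agree on all of $O$. Hence their number is at most the size of the discrete definable set $M\cap T_a^\perp$. By o-minimal uniform finiteness, this size is bounded independently of all parameters. ∎

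### C. What a failure implies

For a failed interval $I$, let $q_I$ be the image under $q$ of the starting point of its run. The last coordinate of $q_I$ lies in $I$.

**Lemma 4** *Let $I$ fail at depth $i$, under either direction rule. If $a\in X$ satisfies*
$$\delta(a)>\frac{4C_1}{\gamma_i}\big(\|q_I-a\|+5|I|\big),$$
*then $s(a)<\lambda_i+3\gamma_i$.*

*Proof.* Drop the index $i$, and suppose that $s(a)\ge\lambda+3\gamma$. Choose $U=(Y,\lambda+3\gamma)\in T_a$ with $\|Y\|\le1$, so that $\|U\|\le2$. Let $V$ be the field of Lemma 2, and put
$$\kappa=\frac{2C_1}{\delta(a)}\big(\|q_I-a\|+5|I|\big)<\frac\gamma2.$$
Number the iterates of the run $x_0,\dots,x_K$, and write $G_t=G(x_t)$ and $V(q(x_t))=(Y_t,\omega_t)$. The run lowers $H$ by less than $|I|=w\varepsilon^2/(2\eta)$. By (5), the sequence $q(x_t)$ has length at most $5|I|$. Together with (9), this gives
$$\langle G_t,Y_t\rangle\ge(\lambda+3\gamma-\kappa)\varepsilon,\qquad\|Y_t\|\le1+\kappa,\qquad\sum_t\|Y_{t+1}-Y_t\|\le\kappa.\tag{10}$$

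*Momentum rule.* Let $v_t=G_0+\dots+G_{t-1}$. By (6),
$$\|v_{t+1}\|^2\le\big(\|v_t\|+(\lambda+\gamma)\varepsilon\big)^2+\|G_t\|^2.$$
The AFBS steps give $\sum_{t<K}\|G_t\|^2\le w\varepsilon^2\le(K\gamma\varepsilon)^2$. By induction and the triangle inequality in $\mathbb R^2$,
$$\|v_t\|\le t(\lambda+\gamma)\varepsilon+\Big(\sum_{l<t}\|G_l\|^2\Big)^{1/2}\le K(\lambda+2\gamma)\varepsilon\qquad(t\le K).$$
Summation by parts and (10) now give
$$\begin{aligned}K(\lambda+3\gamma-\kappa)\varepsilon&\le\sum_{t<K}\langle G_t,Y_t\rangle=\langle v_K,Y_{K-1}\rangle-\sum_{t=1}^{K-1}\langle v_t,Y_t-Y_{t-1}\rangle\\&\le K(\lambda+2\gamma)(1+2\kappa)\varepsilon.\end{aligned}$$
Since $\lambda+2\gamma\le\frac12$, we obtain $\gamma\le2\kappa$, a contradiction.

*Ellipsoid rule.* Some sweep lowers $H$ by less than $|I|w^{-1/3}$. Every gradient received in this sweep therefore has $\|G_t\|\le w^{1/3}\varepsilon$. By (5), the corresponding $Y_t$ lie within $\kappa w^{-1/3}$ of the first one, $\bar Y$.

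Let $B$ be the ball about $\bar Y$ of radius $\gamma w^{-1/3}/4$, and let $Z\in B$. By (10),
$$\langle G_t,Z\rangle\ge(\lambda+3\gamma-2\kappa-\gamma/4)\varepsilon\ge(\lambda+\tfrac74\gamma)\varepsilon,\qquad\|Z\|\le1+\tfrac34\gamma.$$
Since $\lambda+\gamma\le\frac12$, it follows that $\langle G_t,Z\rangle\ge(\lambda+\gamma)\varepsilon\|Z\|$. Each cut vector $c$ of the sweep thus satisfies $\langle c,Z\rangle\ge0$. It also satisfies $\langle c,v\rangle\le0$, by (6) or because $v=0$. Moreover $c\ne0$, since $\|G_t\|>\varepsilon$. Hence $B$, which lies in the initial ball, lies in every ellipsoid of the sweep.

A central cut multiplies the volume by at most $e^{-1/(2(d+1))}$ (Grötschel, Lovász, and Schrijver 1988, Chapter 3). After $T_i$ cuts the volume is at most that of a ball of radius $2\gamma w^{-1/3}/9$. This is less than the volume of $B$, a contradiction. ∎

### D. Counting failures

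Lemma 4 says that strata near a failure have small slope. The moves made deeper in the recursion are strictly steeper, so they cannot follow such a stratum for long. We now make this quantitative.

**Lemma 5** *There are $C,c$ such that, in every round, at most $C(\nu+1)^c$ intervals fail at depth $\nu$.*

*Proof.* Consider only failed intervals of depth at most $\nu$. All ancestors of such an interval have failed as well. Put
$$\gamma=\gamma_\nu,\qquad\Lambda=320C_1/\gamma,\qquad A_j=\Lambda^{d+1-j}\quad(0\le j\le d).$$
Call $I$ *$j$-clear* if $\operatorname{dist}(q_I,X^{j-1})\ge A_j|I|$. Let $W_j$ be the largest number of failed intervals of depth $\nu$ contained in one failed $j$-clear interval, with $W_j=0$ if there is no such interval. Every failed interval is $0$-clear, so it suffices to bound $W_0$.

If $I$ is $d$-clear, then $q_I\in M^d$ and $s(q_I)>1$. This contradicts Lemma 4 with $a=q_I$. Hence $W_d=0$. For $j<d$ we claim that
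$$W_j\le B+2(1+\nu B)W_{j+1},\qquad B=7C_2\Lambda^d/\gamma.\tag{11}$$
Since $B$ is polynomial in $\nu$, the lemma follows from (11).

Let $I$ be failed and $j$-clear, of depth $i$. We may assume that $i<\nu$ and that $I$ is not $(j+1)$-clear, since otherwise the count is at most $1$ or $W_{j+1}$. Write $A=A_{j+1}$ and choose $a\in X^j$ with $\|q_I-a\|<A|I|$. Then $a\in M^j$ and $\delta(a)\ge\Lambda A|I|/2$. Since $A\ge10$, Lemma 4 applies and yields
$$s(a)<\lambda_i+3\gamma_i\le\lambda_{i+1}-\gamma.\tag{12}$$

Fix a depth in $(i,\nu]$, and consider the failed $J\subset I$ of that depth that are not $(j+1)$-clear. Put $r=A|J|$ and choose $b_J\in X^j$ with $\|q_J-b_J\|<r$. By (5), $\|q_J-q_I\|\le5|I|$, so $\|b_J-a\|\le2A|I|$. Lemma 3 applies with $R=2A|I|$ and $\kappa=\gamma/10$, and places the points $b_J$ on at most $C_2$ sheets.

Suppose that $b_J$ and $b_{J'}$ lie on the same sheet, with $J$ visited first. Write $q_J-q_{J'}=(\xi,\zeta)$. All intervening moves are made at depth at least $i+1$, so (5) gives $\zeta\ge\lambda_{i+1}\|\xi\|$ and $\|(\xi,\zeta)\|\le5\zeta$. The function
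$$\psi(\xi,\zeta)=\zeta-(\lambda_{i+1}-\gamma)\|\xi\|$$
is 2-Lipschitz, and it is nonpositive on $T_a$ by (12). Therefore
$$2\gamma\zeta\le\frac{\gamma\zeta}{\lambda_{i+1}}\le\psi(\xi,\zeta)\le2\operatorname{dist}\big((\xi,\zeta),T_a\big)\le2\big(2r+\kappa(5\zeta+2r)\big).$$
It follows that $\zeta\le6A|J|/\gamma$. The last coordinates of the points $q_J$ lie in distinct dyadic intervals of length $|J|$. Each sheet therefore accounts for at most $6A/\gamma+2\le7A/\gamma$ intervals.

Thus, at each depth in $(i,\nu]$, at most $B$ failed subintervals of $I$ are not $(j+1)$-clear. Including $I$, there are at most $1+\nu B$ such intervals in total. Now let $J\subset I$ be failed, $(j+1)$-clear and of depth $\nu$. The first $(j+1)$-clear interval on the branch from $I$ to $J$ is a child of one of those intervals. There are at most $2(1+\nu B)$ such children, and each accounts for at most $W_{j+1}$ intervals $J$. This proves (11). ∎

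### E. Proofs of the theorems

**Proof of Theorem 1.** In round $n$, an interval of depth $n$ has length $\sigma_0$ and is left after one AFBS step. The recursion therefore has depth at most $n$. By induction from the deepest level, Visit$(I,i)$ returns with $H(x)\le\inf I$ unless the stage ends. A completed round thus lowers $H$ by at least $\sigma_n$. Since $H$ is bounded below, the stage ends. Assertion (i) follows from (5).

By Lemma 5, a round contains $O((i+1)^c)$ runs of depth $i$. The number of iterations in round $n$ is therefore at most a constant times $\sum_{i\le n}(i+1)^cK_i$. This is $O(2^{n/2})$ for the momentum rule and $O((n+1)2^{n/3})$ for the ellipsoid rule.

Apart from the accepted steps in step 4, an iteration makes $O(1+\log(2^n/\gamma_i))=O(n+1)$ oracle calls. Each accepted step in step 4 starts inside the round's interval and lowers $H$ by at least $\varepsilon\ell_n/4$. A round has at most $1+4\sigma_n/(\varepsilon\ell_n)$ of them. This is $O(2^{n/2})$ for Variants I and II, and equals $2$ for Variant III. The costs of round $n$ for the three variants are thus
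$$O\big((n+1)2^{n/2}\big),\qquad O\big(2^{n/2}\big),\qquad O\big((n+1)^22^{n/3}\big).$$
An empty stage costs nothing. Otherwise $S\ge\frac12$, and the last round $n$ satisfies $2^n\le4S$. Summing over the rounds proves (ii). The constants depend only on the family of sets $X$, which proves (iv).

For (iii), inequality (4) shows that $H$ does not exceed its starting value along an AFBS segment. Every other move lies on a segment $[y,y+\ell_nu]$ with $\langle G(y),u\rangle<0$, where $y$ is the current point in step 3. On this segment, (4) gives
$$H\le H(y)+\eta\ell_n^2/2=H(y)+\sigma_n.$$
The earlier rounds and the current AFBS step have already lowered $H$ by at least $(2^n-1)\sigma_0+\sigma_0=\sigma_n$. Hence $H(y)+\sigma_n\le H(x^\circ)$. ∎

**Proof of Theorem 2.** The sequence $(x_k,z_k)$ is bounded, and $H(x_k)$ decreases to a limit $H_*$. At any cluster point $(\bar x,\bar z)$,
$$F(\bar x,\bar z)\le H_*=H(\bar x)\le F(\bar x,\bar z),$$
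by lower semicontinuity of $F$ and continuity of $H$. Thus $F=H_*$ on the compact cluster set, and $\bar z$ minimizes $F(\bar x,\cdot)$.

Cover the cluster set by finitely many neighborhoods on which a Łojasiewicz inequality holds. Since $(G(x_k),0)\in\partial F(x_k,z_k)$, we obtain $\theta\in[\frac12,1)$ and $c>0$ with
$$\|G(x_k)\|\ge c\,(H(x_k)-H_*)^\theta\quad\text{for all large }k.$$
Any exponent valid on the whole cluster set may be used here.

Let stage $m$ start at $x_{k_m}$. Then $k_m\to\infty$ and $\|G(x_{k_m})\|\le2\varepsilon_m$. For large $m$, it follows that
$$H(x_{k_m})-H_*\le C\varepsilon_m^{1/\theta}.\tag{13}$$
By Theorem 1(i), the entire path from stage $m$ onward has length at most
$$C\sum_{l\ge m}\varepsilon_l^{1/\theta-1}\le C'\varepsilon_m^{(1-\theta)/\theta}.\tag{14}$$
So $(x_k)$ has finite length. The path contains every AFBS step, whence $\sum_k\|G(x_k)\|<\infty$. At a cluster point we get $\nabla_xF(\bar x,\bar z)=0$, and $\bar z$ minimizes $F(\bar x,\cdot)$. This proves (i).

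The definition of $G$ gives
$$\rho\|D^T(z_k-z_l)\|\le\eta\|x_k-x_l\|+\|G(x_k)\|+\|G(x_l)\|.\tag{15}$$
If $DD^T\succ0$, summing (15) with $l=k+1$ proves (ii). ∎

**Proof of Theorem 3.** Let $k_m\le k<k_{m+1}$, with $m$ large, and put $S_m=\varepsilon_m^{-(2\theta-1)/\theta}$. By (13), stage $m$ has $S\le CS_m$. For $\theta>\frac12$ the numbers $S_m$ grow geometrically, so Theorem 1(ii) gives
$$N_k\le CS_m^{1/\alpha}\log^\beta(2+S_m).$$
Treating the cases $S_m\le N_k^\alpha$ and $S_m>N_k^\alpha$ separately, we obtain $S_m^{-1}\le C\tau_k^\alpha$. For Variant I, the bound on iterations also gives $S_m^{-1}\le Ck^{-2}$.

By (14), (13) and $\|G(x_{k_m})\|\le2\varepsilon_m$, the three quantities in the theorem are at most constant multiples of
$$S_m^{-\frac{1-\theta}{2\theta-1}},\qquad S_m^{-\frac1{2\theta-1}},\qquad S_m^{-\frac\theta{2\theta-1}},$$
respectively. This proves the rates. Since $\|G(x_k)\|/\eta$ is at most the remaining length (14), letting $l\to\infty$ in (15) gives the rate for $z_k$.

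If $\theta=\frac12$, each stage costs $O(1)$ calls. Then $N_k=O(m)$, while (14) is $O(2^{-m})$. ∎

**Proof of Theorem 4.** Here $H=f$, $G=f'$ and $z(x)=x$. Put $L=\eta/2$, $R=\Delta/(4\varepsilon)$ and
$$f_0(x)=-2\varepsilon x+\tfrac L2\max\{0,x-R\}^2.$$
This function is coercive, and $f_0(0)-\inf f_0=\Delta/2+4\varepsilon^2/\eta\le\Delta$. On $f_0$ the method must return a point $\hat x>R$. Let $N$ be its number of calls, and put $r=\sqrt{\Delta/L}$.

Suppose that $4r(N+1)<R$. Then some interval $[t-2r,t+2r]\subset(0,R)$ contains no query. Define
$$b(x)=\begin{cases}Lr^2-\frac L2(x-t)^2,&|x-t|\le r,\\[2pt]\frac L2\max\{0,2r-|x-t|\}^2,&|x-t|>r.\end{cases}$$
The function $f_1=f_0+b\ge f_0$ has six pieces and an $L$-Lipschitz derivative, so it is admissible. It gives the same oracle answers as $f_0$, so the method again returns $\hat x>R$. But
$$f_1(t)\ge-\Delta/2+\Delta>0=f_1(0),$$
and hence $\hat x$ lies outside the required component. This contradiction shows that $N+1\ge R/(4r)=\sqrt S/(16\sqrt2)\ge\sqrt S/23$. ∎
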